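\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\bA}{b_n^{\mathrm{ATE}}}
\newcommand{\bV}{b_n^{\mathrm{val}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cPV}{\mathcal P^{\mathrm{val}}}
\newcommand{\QQ}{\mathbb Q}

\title{Sharp Subset Sizes for the Causal Bag of Little Bootstraps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal bag of little bootstraps (cBLB) builds confidence intervals from a large sample of size $n$. It fits an estimator on disjoint subsets of size $b$, reweights the per-unit contributions, and averages the resulting quantiles. Small subsets are cheap to process, but the guarantee of Kosko, Bargagli-Stoffi, Wang and Santacatterina assumes aggregation conditions and does not say how small $b$ may be. In this paper, we replace their sufficient conditions by necessary and sufficient ones, and then determine the required subset size. Suppose the outcome regressions and the propensity score have H\"older smoothness $\beta_m$ and $\beta_\pi$ in $d$ dimensions, with $\beta_m+\beta_\pi>d/2$. For the average treatment effect, some subset-level fit gives nominal coverage and efficient length uniformly over the model if and only if $b/n^{d/(2\beta_m+2\beta_\pi)}\to\infty$. An explicit kernel fit attains this threshold, which can lie far below $\sqrt n$. For the optimal policy value, under a margin condition and with $\beta_m\ge1$ and $\beta_m>d/2$, the threshold is $n^{1/2+d/(4\beta_m)}$ up to a logarithmic factor. Both lower bounds hold for every interval whose endpoints are averages over subsets.
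\end{abstract}

\section{Introduction}

Causal analyses now routinely involve millions of records. At this scale a kernel estimator may be too expensive to fit even once, and refitting it in every bootstrap sample is out of reach. The bag of little bootstraps \cite{kleiner} avoids this by working on small subsets of the data. It was adapted to weighting estimators in \cite{kosko24} and to kernel estimators by Kosko et al.\ \cite{source}. In the latter version, called cBLB, each subset is fitted once and returns two quantiles, and the final interval is their average.

Theorem~1 of \cite{source} shows that this interval has asymptotically correct coverage when two things hold. The estimator must be asymptotically linear within each subset, and its remainders must satisfy aggregation conditions across subsets. The second requirement is assumed there, and it is the one that restricts the subset size. Averaging reduces noise but leaves bias unchanged, so an estimator computed from $b$ observations must be centered to within $o(n^{-1/2})$.

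The usual way to bound this bias is by the product of two nuisance errors \cite{dml}. If both nuisances have smoothness $\beta$, that argument needs $b\gg n^{1/2+d/(4\beta)}$. It never allows $b\le\sqrt n$, however smooth the problem is. This leaves open whether the restriction comes from the argument, from the estimator, or from averaging itself.

\subsection{Contribution}

We prove three results.

First, under the within-subset assumptions of \cite{source}, we obtain expansions for the length and coverage of cBLB. They give necessary and sufficient conditions for nominal coverage at the full-sample length (Theorem~\ref{thm:iff}). The first aggregation condition of \cite{source} is necessary, the second can be strictly weakened, and the condition $b/n\to0$ can be dropped. No moments of the remainders are assumed.

Second, we find the exact subset size needed for the average treatment effect (ATE), with no logarithmic gap (Theorem~\ref{thm:ate}). With equal smoothness the condition is $b\gg n^{d/(4\beta)}$, smaller than the product-rate requirement by a factor $\sqrt n$. We give a kernel fit that works whenever this condition holds, and we show that no fit works otherwise.

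Third, we treat the optimal value, for which \cite{source} offers a heuristic justification. We prove validity for $b\gg n^{1/2+d/(4\beta_m)}$ and show that no policy learner can lower this exponent (Theorem~\ref{thm:val}). The $\sqrt n$ barrier can therefore be removed for the ATE but not for the optimal value.

\subsection{The Natality Analysis: A Setting Where Subsets Are Smaller Than $\sqrt n$}

The birthweight study in \cite{source} has $n=2{,}980{,}739$, so $\sqrt n\approx1{,}726$. It uses $b=1{,}192\approx n^{0.475}$ both for a kernel-weighted ATE and for the optimal value. Our results separate these two uses. Along the sequence $b=n^{0.475}$, efficient and uniformly valid ATE intervals exist exactly when $\beta_m+\beta_\pi>d/0.95$. For the optimal value they exist at no H\"older smoothness. These are asymptotic worst-case statements, and they do not show that any reported interval is wrong.

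\subsection{Related Work}

Bias is a known obstacle to averaging over subsets \cite{zdw,banerjee}. The closest general result is that of Chen and Peng \cite{chenpeng}. For symmetric statistics whose remainder has bias of order $b^{-\tau}$, $\tau\ge1$, and small variance, they show that $b\gg n^{1/(2\tau)}$ suffices. Part (d) of Theorem~\ref{thm:iff} is the same calculation for cBLB. Such results take the subset-level estimator as given, whereas Theorems~\ref{thm:ate} and~\ref{thm:val} optimize over it. Recent bootstrap theory for debiased machine learning \cite{linhan} concerns estimators fitted on the full sample.

For the full-sample ATE, Robins et al.\ \cite{robins09} showed that root-$n$ estimation requires $\beta_m+\beta_\pi\ge d/2$. Liu et al.\ \cite{liu} attained efficiency under strict inequality, with no smoothness of the covariate density. The bias of order $K^{-(\beta_m+\beta_\pi)/d}$ for a $K$-dimensional sieve comes from that literature, and it suggests the exponent in our upper bound. Fitting the two nuisances on separate folds is due to Newey and Robins \cite{newey}; see also \cite{mcclean}. To our knowledge, neither the exact condition on $b$ nor its necessity was known.

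Our fit is an instance of online kernel least squares \cite{ying,dieuleveut} with a growing sieve \cite{zhangsimon}, applied also to the inverse propensity as in direct Riesz estimation \cite{riesz}. Its mean follows an exact linear recursion. This avoids the additional bias and the logarithmic factors that come with inverting an empirical Gram matrix.

The role of a negligible regret in inference on the optimal value is established in \cite{luedtke}, and fast plug-in rates under a margin condition in \cite{audibert}. Our lower bounds use random-sign perturbations in the style of \cite{robins09}, moment matching \cite{lns,cailow}, the Chapman--Robbins inequality \cite{chapman}, and Blyth's limiting Bayes argument \cite{blyth}. Inequalities of Chapman--Robbins type are applied to bias--variance trade-offs in \cite{derumigny}. We apply them to the characteristic function of a single subset's output, which removes all moment assumptions on the competing procedure.

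\medskip
\noindent\textbf{Paper Organization.} Section~\ref{sec:setup} defines the targets and models. Section~\ref{sec:cblb} gives the algorithms and the three theorems. Section~\ref{sec:practice} discusses tuning, and Section~\ref{sec:conclusion} lists limitations. The appendices contain the proofs.

\section{Setup: Treatment Effects, Optimal Values and Averaged Intervals}\label{sec:setup}

The data $Z_i=(Y_i,A_i,X_i)$, $i\le n$, are i.i.d.\ from $P$, with $A_i\in\{0,1\}$ and $X_i\in[0,1]^d$. Write $m_a(x)=E(Y\mid A=a,X=x)$, $\pi_a(x)=P(A=a\mid X=x)$, $\gamma_a=1/\pi_a$ and $\tau=m_1-m_0$. The augmented inverse probability weighted term for arm $a$ is
\begin{equation}\label{eq:aipw}
\psi_a(Z)=m_a(X)+\one(A=a)\gamma_a(X)\{Y-m_a(X)\}.
\end{equation}
For $\beta>0$, put $j=\lceil\beta\rceil-1$. The norm $\|g\|_{C^\beta}$ is the largest of the supremum norms of the partial derivatives of $g$ of order at most $j$ and the $(\beta-j)$-H\"older constants of those of order $j$.

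\subsection{Average Treatment Effect}

Fix $\beta_m,\beta_\pi>0$, $0<c_0\le1/4$ and $C_0\ge6$. The model $\cP$ consists of all $P$ for which $X$ has a density $f$ and, for both arms,
\begin{gather*}
c_0\le f\le1/c_0,\qquad \pi_a\ge c_0,\qquad
\|m_a\|_{C^{\beta_m}}\le C_0,\qquad \|\pi_a\|_{C^{\beta_\pi}}\le C_0,\\
\Var(Y\mid A,X)\ge c_0,\qquad E(|Y|^3\mid A,X)\le C_0 .
\end{gather*}
The density is unknown and need not be continuous. The ATE is $\theta_0=E\tau(X)$, with efficient influence function $\psi=\psi_1-\psi_0-\theta_0$. Define
\[
\kappa=\frac{\beta_m+\beta_\pi}{d},\qquad \bA=n^{1/(2\kappa)} .
\]

\subsection{Optimal Value}

The model $\cPV$ consists of those $P\in\cP$ that satisfy the margin condition
\begin{equation}\label{eq:margin}
P(|\tau(X)|\le t)\le C_0t\qquad\text{for all }t>0 .
\end{equation}
The optimal rule is $a^*(x)=\one\{\tau(x)>0\}$. Its value is $\theta_0=E\max_a m_a(X)$, with influence function $\psi(Z)=\psi_{a^*(X)}(Z)-\theta_0$. The regret of a rule $\hat a$ is $\Reg(\hat a)=\int|\tau|\one(\hat a\ne a^*)f$. Define
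\[
\mu=\frac{2\beta_m}{2\beta_m+d},\qquad \bV=n^{1/(2\mu)}=n^{1/2+d/(4\beta_m)} .
\]

\subsection{Averaged Intervals}

Disjoint subsets $I_1,\dots,I_s$ of size $b$ are drawn independently of the data. Throughout, $b\to\infty$ and $sb/n\to1$. An \emph{averaged interval} has the form
\[
[L,U]=\Big[\frac1s\sum_{k=1}^sL_k,\ \frac1s\sum_{k=1}^sU_k\Big].
\]
Here $(L_k,U_k)$ is obtained by applying one measurable function to the data in $I_k$ and an independent random seed, with i.i.d.\ seeds. The function may depend on $n$ and on the model constants. Every cBLB interval is of this form, whatever estimator is fitted within the subsets.

Fix $\alpha\in(0,1/4)$, let $z_\nu=\Phi^{-1}(\nu)$ and $z=z_{1-\alpha/2}$, and put $\sigma^2=E\psi(Z)^2$. We call an interval \emph{first-order exact} along a sequence $P=P_n$ if
\begin{equation}\label{eq:exact}
\liminf_n P(L\le\theta_0\le U)\ge1-\alpha
\qquad\text{and}\qquad
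\sqrt n\,(U-L)-2z\sigma\pto0 .
\end{equation}
It is first-order exact \emph{over a model} if this holds along every sequence in the model. The second condition requires the length of the full-sample Wald interval, so coverage cannot be obtained by widening.

\section{Causal Bag of Little Bootstraps}\label{sec:cblb}

Algorithm~\ref{alg:cblb} is the procedure of \cite{source}. We leave it unchanged. Theorem~\ref{thm:iff} and the lower bounds allow any fitting step, while the upper bounds use the one described next.

\begin{algorithm}[ht]
\caption{cBLB \cite{source}}\label{alg:cblb}
\begin{algorithmic}
\For{$k=1,\dots,s$}
\State Compute contributions $\{\hat\theta_{i,k}:i\in I_k\}$ from the data in $I_k$, by the same procedure for all $k$
\State Draw $r$ replicates $n^{-1}\sum_{i\in I_k}M_i\hat\theta_{i,k}$, with $M\sim\mathrm{Multinomial}(n;1/b,\dots,1/b)$
\State Let $\hat q_{k,\nu}$ be the $\lceil\nu r\rceil$-th smallest replicate
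\EndFor
\State \Return $L=s^{-1}\sum_k\hat q_{k,\alpha/2}$ and $U=s^{-1}\sum_k\hat q_{k,1-\alpha/2}$
\end{algorithmic}
\end{algorithm}

Fix an integer $p\ge\max(\beta_m,\beta_\pi)$. At level $j\ge0$, partition $[0,1]^d$ into cubes of side $2^{-j}$, and let $\tilde x\in[0,1]^d$ be the rescaled position of $x$ in its cube. We use the localized polynomial kernels
\[
K_j(x,x')=\one(x,x'\text{ lie in the same level-}j\text{ cube})
\Big(\frac{1+\tilde x^\top\tilde x'}{1+d}\Big)^p .
\]
With $D=\one(A=a)$, both nuisances solve an equation $E\{V-Dg(X)\mid X\}=0$. Taking $V=DY$ gives $g=m_a$, and taking $V=1$ gives $g=\gamma_a$. Algorithm~\ref{alg:fit} solves this equation in one pass, from coarse kernels to fine ones. Its constant $T$ is any fixed number at least $T_0(d,p,c_0)$, as given by Lemma~\ref{lem:fit}. Algorithm~\ref{alg:subset} assembles the contributions.

\begin{algorithm}[ht]
\caption{One-pass kernel fit}\label{alg:fit}
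\begin{algorithmic}
\Require Observations $(X_t,D_t,V_t)$, $t\le N$, and a step size $\delta\in(0,1/2]$
\State $\hat g\gets0$, $j\gets0$
\While{at least $N_j=\lceil T2^{jd}/\delta\rceil$ observations are unused}
\For{each of the next $N_j$ observations $t$}
\State $\hat g\gets\hat g+\delta\{V_t-D_t\hat g(X_t)\}K_j(X_t,\cdot)$
\EndFor
\State $j\gets j+1$
\EndWhile
\State \Return $\hat g$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Subset-level fitting: ATE and optimal value}\label{alg:subset}
\begin{algorithmic}
\Require Subset $I_k$, step size $\delta$ and, for the optimal value, a rule learner
\State Split $I_k$ at random into folds $F_0,\dots,F_3$ whose sizes differ by at most one
\For{$l=0,\dots,3$, with fold indices taken modulo $4$}
\State Fit $\hat m_0,\hat m_1$ on $F_{l+1}$ and $\hat\gamma_0,\hat\gamma_1$ on $F_{l+2}$ by Algorithm~\ref{alg:fit}
\State Define $\hat\psi_a$ by substituting these fits into \eqref{eq:aipw}
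\State \textbf{ATE:} set $\hat\theta_{i,k}=\hat\psi_1(Z_i)-\hat\psi_0(Z_i)$ for $i\in F_l$
\State \textbf{Optimal value:} learn a rule $\hat a$ on $F_{l+3}$ and set $\hat\theta_{i,k}=\hat\psi_{\hat a(X_i)}(Z_i)$ for $i\in F_l$
\EndFor
\end{algorithmic}
\end{algorithm}

One rule learner is the \emph{median rule}. It splits its fold into three nearly equal parts and computes $\hat m_1-\hat m_0$ on each, using Algorithm~\ref{alg:fit} with step size $b^{-\mu}$. It treats when the median of the three estimates is positive.

\subsection{Properties}

The first result holds for any target and any contributions. Let
\[
\Gamma(x)=\Phi(z-x)-\Phi(-z-x).
\]
This function is even, decreases strictly in $|x|$, and satisfies $\Gamma(0)=1-\alpha$.

\begin{theorem}[Necessary and sufficient conditions for cBLB]\label{thm:iff}
Let $P$, $\theta_0$ and $\psi$ depend on $n$. Assume:
(i) $E\psi(Z)=0$, $\sigma$ is bounded away from zero, and $\psi(Z)^2$ is uniformly integrable over $n$;
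(ii) the contributions satisfy
\[
\hat\theta_{i,k}=\theta_0+\psi(Z_i)+r_{i,k},\qquad
\frac1{\sqrt b}\sum_{i\in I_1}r_{i,1}\pto0,\qquad
\frac1b\sum_{i\in I_1}r_{i,1}^2\pto0;
\]
(iii) $b\to\infty$, $sb/n\to1$ and $r\to\infty$.

Let $\rho_k$ be the empirical standard deviation of $\{r_{i,k}:i\in I_k\}$, and put
\[
R_n=\frac1{\sqrt{sb}}\sum_{k=1}^s\sum_{i\in I_k}r_{i,k},\qquad
S_n=\frac1s\sum_{k=1}^s\rho_k .
\]
Then the interval of Algorithm~\ref{alg:cblb} has the following properties.
\begin{enumerate}
\item[(a)] $\sqrt n\,(U-L)=(\sigma+S_n)\{2z+o_p(1)\}$.
\item[(b)] If $S_n\pto0$, then $P(L\le\theta_0\le U)=E\,\Gamma(R_n/\sigma)+o(1)$.
\item[(c)] The interval is first-order exact if and only if $S_n\pto0$ and $R_n\pto0$. In that case its coverage tends to $1-\alpha$.
\item[(d)] If $E(b^{-1}\sum_{I_1}r_{i,1}^2)\to0$ and $\Var(b^{-1/2}\sum_{I_1}r_{i,1})\to0$, the coverage is $\Gamma(\sqrt nB_n/\sigma)+o(1)$, where $B_n=E(b^{-1}\sum_{I_1}\hat\theta_{i,1})-\theta_0$.
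\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch:} The interval is centered at the mean contribution, and its length is governed by the mean of the subset standard deviations. The main step shows that (ii) alone lets us treat $R_n$ as independent of the Gaussian term, even when $R_n$ is not tight. An independent perturbation can only reduce the coverage of a symmetric normal interval. Appendix~\ref{app:iff} gives the details.

\medskip
For fixed $P$, assumption (i) says that $\psi$ is a nondegenerate influence function in $L_2(P)$, and (ii) is the within-subset assumption of \cite{source}. The aggregation conditions there are $R_n\pto0$ and $(sb)^{-1}\sum_{k,i}r_{i,k}^2\pto0$. The latter implies $S_n\pto0$ by Jensen's inequality, so (c) contains the coverage statement of \cite[Theorem~1]{source}.

The implication is strict. Let $s\to\infty$ with $b$ even, and suppose that a subset has remainders $\pm s^{3/8}$ in equal numbers with probability $s^{-1/2}$, and zero remainders otherwise. Then $R_n=0$ and $S_n\pto0$, while the mean square diverges.

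We next determine when these conditions can be met. Say that an interval has \emph{guaranteed length} $\ell_n$ over a model if, for all large $n$ and all $P$ in the model,
\[
P(L\le\theta_0\le U,\ U-L\le\ell_n)\ge3/4 .
\]
An interval that is first-order exact over $\cP$ or $\cPV$ has guaranteed length $O(n^{-1/2})$.

\begin{theorem}[Exact subset size for the ATE]\label{thm:ate}
Suppose $\beta_m+\beta_\pi>d/2$. An averaged interval that is first-order exact for the ATE over $\cP$ exists if and only if $b/\bA\to\infty$. More precisely:
\begin{enumerate}
\item[(a)] Algorithms~\ref{alg:cblb}--\ref{alg:subset} are first-order exact over $\cP$ whenever
\begin{equation}\label{eq:tuning}
r\to\infty,\qquad\delta\to0,\qquad\delta b/\bA\to\infty .
\end{equation}
If $b/\bA\to\infty$, one may take $\delta=(\bA/b)^{1/2}$.
\item[(b)] If $\liminf b/\bA<\infty$, no averaged interval is first-order exact over $\cP$.
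\item[(c)] If $b=O(\bA)$, any guaranteed length of an averaged interval over $\cP$ satisfies, for a constant $c>0$ and all large $n$,
\[
\ell_n\ge c\,n^{-1/2}\big(\bA/b\big)^{\kappa/(1+2\kappa)} .
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch:} The two nuisance fits are independent, so the bias of a contribution involves the product of their biases. This product is $O\{(\delta b)^{-\kappa}\}$, and their noise needs only to vanish. For (b), exactness forces the midpoint of the interval to be asymptotically normal with the efficient variance. We then perturb both nuisances on $\bA$ small cubes and shift the effect by a constant. This changes the ATE by more than a subset of size $b$ can track at that variance. See Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{theorem}[Subset size for the optimal value]\label{thm:val}
\leavevmode
\begin{enumerate}
\item[(a)] Under \eqref{eq:tuning}, Algorithms~\ref{alg:cblb}--\ref{alg:subset} with any rule learner are first-order exact along every sequence in $\cPV$ for which $E\Reg(\hat a)=o(n^{-1/2})$.
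\end{enumerate}
Suppose further that $\beta_m\ge1$ and $\beta_m>d/2$.
\begin{enumerate}
\item[(b)] If $b/\bV\to\infty$, then \eqref{eq:tuning} can be satisfied, and with such tuning the median rule gives an interval that is first-order exact over $\cPV$.
\item[(c)] If $b=O(\bV)$, any guaranteed length of an averaged interval over $\cPV$ satisfies $\ell_n\ge c\,b^{-\mu}/(\log n)^2$ for a constant $c>0$ and all large $n$. In particular, no averaged interval is first-order exact over $\cPV$ when $b=o\{\bV(\log n)^{-2/\mu}\}$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch:} The rule is evaluated on separate data, so it shifts the interval by its regret. The median rule has expected regret $O(b^{-\mu})$. For (c), we let the covariate density jump across the treatment boundary. Moving the boundary by $\lambda$ then changes the value by a term containing $\lambda|\lambda|$. Two priors with many equal moments give different means for this term, yet a single subset cannot distinguish them. See Appendices~\ref{app:upper} and~\ref{app:lower}.

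\medskip
Part (c) applies to kernelized augmented outcome-weighted learning (AOL) as implemented in \cite{source}, and to any other subset-level learner. Part (a) allows AOL as the rule learner in Algorithm~\ref{alg:subset} whenever its regret is small enough.

\subsubsection{Computational complexity}

For fixed $d$ and $p$, each update in Algorithm~\ref{alg:fit} changes a bounded number of polynomial coefficients, and entering level $j$ costs $O(2^{jd})=O(N_j)$. A subset is therefore fitted in $O(b)$ operations and memory, and cBLB costs $O(nr)$ in total. For a dense kernel solver with cost of order $b^3$ per subset, the total fitting cost is of order $nb^2$. The lower bounds limit how far this cost can be reduced by shrinking the subsets.

\section{Practical Considerations}\label{sec:practice}

\subsection{Size of the subsets $b$}

The choice of $b$ should depend on the estimand. Write $b=n^\eta$ and take $\beta_m=\beta_\pi=d$ as an example. The product-rate argument requires $\eta>3/4$. The ATE in fact requires exactly $\eta>1/4$, while the critical exponent for the optimal value is $3/4$. The value $\eta=0.7$ recommended in \cite{kleiner} is then sufficient for the first target and insufficient for the second.

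\subsection{Step size and number of replicates}

If $\eta>1/(2\kappa)$, the choice $\delta=1/\log n$ satisfies \eqref{eq:tuning}. The ATE procedure then uses the smoothness only through the upper bound $p$. The number of replicates $r$ may diverge arbitrarily slowly, however many subsets there are.

\section{Conclusions}\label{sec:conclusion}

We have characterized when cBLB reproduces the coverage and length of full-sample inference, and we have translated that characterization into subset sizes. The condition is exact for the ATE. For the optimal value it is exact in the exponent, and a logarithmic gap remains.

There are several limitations. The results are asymptotic, the constant $T_0$ may be large, and we report no simulations. The upper bounds use a new subset-level fit; we do not show that the three fits in \cite{source} attain the thresholds. The margin condition excludes a positive mass of zero treatment effects. Finally, the lower bounds concern averages over randomly formed subsets. They do not apply to procedures that share fitted objects between subsets or form subsets from the covariates.

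\appendix

\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

\paragraph{Proof roadmap.}
We first expand the averaged quantiles, including their Monte Carlo error. We then identify the length, decouple the remainder from the Gaussian term, and read off the coverage.

By passing to subsequences, we may assume that $\sigma$ converges and that either $s\to\infty$ or $s$ is constant. The subsets, together with their contributions, are i.i.d. Let $\hat\theta_k$ and $\sigma_k$ be the mean and standard deviation of the contributions in $I_k$. Let $v_k$ be the standard deviation of $\{\psi(Z_i):i\in I_k\}$. All standard deviations use the divisor $b$, and a bar denotes an average over $k$. By (i), the law of large numbers holds in $L_1$ for $\psi$ and $\psi^2$, so $E|v_1-\sigma|\to0$. The triangle inequality gives
\begin{equation}\label{eq:tri}
|\rho_k-v_k|\le\sigma_k\le\rho_k+v_k .
\end{equation}

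\paragraph{Averaged quantiles.}
Let $E^*$ denote expectation given all contributions, and fix $\nu\in\{\alpha/2,1-\alpha/2\}$. If $\sigma_k>0$, put
\[
Q_k=\frac{\sqrt n(\hat q_{k,\nu}-\hat\theta_k)}{\sigma_k},\qquad
\epsilon_k=\frac{\max_{i\in I_k}|\hat\theta_{i,k}-\hat\theta_k|}{\sqrt n\,\sigma_k}\le\sqrt{b/n}.
\]
Otherwise put $Q_k=z_\nu$ and $\epsilon_k=0$. We have $\max_k\epsilon_k\pto0$. For $s\to\infty$ this follows from the displayed bound. For constant $s$, it follows because $\sigma_k-\sigma\pto0$ and $\max_{i\in I_k}(|\psi(Z_i)|+|r_{i,k}|)=o_p(\sqrt b)$, by (i) and (ii).

For $\sigma_k>0$, the standardized replicates $W_1,\dots,W_r$ of subset $k$ are conditionally i.i.d.\ with mean zero and variance one. By the Berry--Esseen inequality, their distribution function is within $C\epsilon_k$ of $\Phi$. By the Dvoretzky--Kiefer--Wolfowitz inequality, their empirical distribution function is within $C\epsilon_k+t$ of $\Phi$, except with conditional probability $2e^{-2rt^2}$. Moreover,
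\[
\min(\nu,1-\nu)\,Q_k^2\le r^{-1}\sum_lW_l^2 ,
\]
so $E^*Q_k^2$ is bounded. Together these facts give $\max_kE^*|Q_k-z_\nu|\pto0$. The conditional Markov inequality yields $s^{-1}\sum_k\sigma_k|Q_k-z_\nu|=\bar\sigma\,o_p(1)$. Writing $\bar\theta=s^{-1}\sum_k\hat\theta_k$, we obtain
\begin{equation}\label{eq:ends}
L=\bar\theta-n^{-1/2}\bar\sigma\{z+o_p(1)\},\qquad
U=\bar\theta+n^{-1/2}\bar\sigma\{z+o_p(1)\}.
\end{equation}

\paragraph{Length.}
By \eqref{eq:tri}, $\rho_k-2\min(\rho_k,v_k)\le\sigma_k-v_k\le\rho_k$. Since $\rho_1\pto0$ and $Ev_1^2\le\sigma^2$, we have $E\min(\rho_1,v_1)\to0$. Hence $\bar\sigma=\sigma+S_n+o_p(1)$. With \eqref{eq:ends}, this proves (a).

\paragraph{Decoupling the remainder.}
Put
\[
G_n=\frac1{\sqrt{sb}}\sum_{k}\sum_{i\in I_k}\psi(Z_i),\qquad
G=\frac1{\sqrt b}\sum_{i\in I_1}\psi(Z_i),\qquad
R=\frac1{\sqrt b}\sum_{i\in I_1}r_{i,1}.
\]
By Lindeberg's theorem, $G_n/\sigma$ and $G/\sigma$ are asymptotically standard normal. Since $EG^2=\sigma^2$, the variables $G^2$ are uniformly integrable.

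Fix $u\in\mathbb R$, and set $\xi=e^{\ii uG/\sqrt s}$, $\zeta=e^{\ii uR/\sqrt s}$ and $w=1-|E\zeta|^2=\|\zeta-E\zeta\|_2^2$. By (ii), there is $t_n\to0$ such that $\mathcal E=\{|R|\le t_n\}$ has probability tending to one. On $\mathcal E$ we have $|\zeta-1|\le|u|t_n/\sqrt s$. Therefore
\[
\sqrt{P(\mathcal E)}\,|1-E\zeta|\le|u|t_n/\sqrt s+\sqrt w,
\qquad\text{and so}\qquad
\|\zeta-1\|_2\le C(s^{-1/2}+\sqrt w).
\]
Also $|\xi-E\xi|\le|u|(|G|+\sigma)/\sqrt s$. Split $E\{(\xi-E\xi)(\zeta-1)\}$ over $\mathcal E$ and its complement. The first part is $O(t_n/s)$. By Cauchy--Schwarz and uniform integrability, the second is $o(s^{-1/2})(s^{-1/2}+\sqrt w)$. Thus, for some $t_n'\to0$,
\[
|E\xi\zeta-E\xi\,E\zeta|\le t_n'(s^{-1}+w).
\]
Since $|E\xi\,E\zeta|\le1-w/2$, both $E\xi\zeta$ and $E\xi\,E\zeta$ have modulus at most $e^{1/s-w/4}$ for large $n$. It follows that
\[
\big|(E\xi\zeta)^s-(E\xi)^s(E\zeta)^s\big|\le Ct_n'(1+sw)e^{-sw/4}\to0 .
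\]

Let $\mathcal N$ be an independent standard normal variable. We have shown that the characteristic functions of $G_n+R_n$ and $\sigma\mathcal N+R_n$ differ by $o(1)$ at every $u$. By Fourier inversion and dominated convergence, the same is true of the expectations of any smooth compactly supported function. The density of $\sigma\mathcal N+R_n$ is at most $1/\sigma$. Bracketing the indicator of an interval between smooth functions therefore gives
\begin{equation}\label{eq:decouple}
P\{-z\sigma+o_p(1)\le G_n+R_n\le z\sigma+o_p(1)\}=E\,\Gamma(R_n/\sigma)+o(1).
\end{equation}

\paragraph{Coverage.}
We have $\sqrt{sb}(\bar\theta-\theta_0)=G_n+R_n$. If $S_n\pto0$, then \eqref{eq:ends} and \eqref{eq:decouple} give (b). By (a), the length condition in \eqref{eq:exact} is equivalent to $S_n\pto0$. Since $\Gamma$ decreases strictly in $|x|$, the condition $\liminf E\,\Gamma(R_n/\sigma)\ge\Gamma(0)$ is equivalent to $R_n\pto0$. This proves (c).

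Under the conditions of (d), $ES_n\to0$ and $R_n=\sqrt{sb}\,B_n+o_p(1)$. Part (d) follows from (b), because $\sup_x|\Gamma(tx)-\Gamma(x)|\to0$ as $t\to1$. \qed

\section{Proofs of Theorem~\ref{thm:ate}(a) and Theorem~\ref{thm:val}(a,b)}\label{app:upper}

\paragraph{Proof roadmap.}
Lemma~\ref{lem:fit} bounds the bias, the pointwise error, and the variance of linear functionals of the kernel fit. We use these three bounds to verify the conditions of Theorem~\ref{thm:iff}, and then bound the regret of the median rule. Constants $c,C>0$ do not depend on $n$, $N$, $\delta$ or $P$.

\begin{lemma}\label{lem:fit}
Let $(X_t,D_t,V_t)$, $t\le N$, be i.i.d. Suppose $X$ has density $f\in[c_0,1/c_0]$, $D\in\{0,1\}$ and $E(D\mid X)\ge c_0$. Let $\|g\|_{C^\beta}\le C_1$ with $0<\beta\le p$. Suppose $\varepsilon=V-Dg(X)$ satisfies $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le C_1$. Put $q(x)=f(x)E(D\mid X=x)$ and $\langle u,v\rangle_q=\int uvq$.

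There is $T_0(d,p,c_0)\ge1$ such that, for fixed $T\ge T_0$, $\delta\le1/2$ and $\delta N\ge2T$, the output of Algorithm~\ref{alg:fit} satisfies
\begin{align}
\sup_x|E\hat g(x)-g(x)|&\le C(\delta N)^{-\beta/d},\label{eq:bias}\\
\sup_xE\{\hat g(x)-g(x)\}^2&\le C\{\delta+(\delta N)^{-2\beta/d}\},\label{eq:mse}\\
\Var\langle\phi,\hat g\rangle_q&\le C\|\phi\|_q^2/N\quad\text{for every nonrandom }\phi\in L_2(q).\label{eq:lin}
\end{align}
\end{lemma}

\begin{proof}
Let $J$ be the last level used. We have $N_j\le2T2^{jd}/\delta$, so level $0$ is used. Since $\sum_{j\le J+1}N_j>N$, also $2^{Jd}\ge c\delta N$.

On a level-$j$ cube $Q$, of volume $|Q|=2^{-jd}$, the kernel $K_j$ reproduces the polynomials of degree at most $p$. Denote its Hilbert norm there by $\|\cdot\|_Q$. We have $K_j(x,x)\le1$, and norms on this fixed finite-dimensional space are equivalent after rescaling. Hence such polynomials satisfy
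\begin{equation}\label{eq:norms}
\sup_Q|u|\le\|u\|_Q\le C\sup_Q|u|,\qquad
c|Q|\,\|u\|_Q^2\le\int_Qu^2q\le P(X\in Q)\,\|u\|_Q^2,
\end{equation}
with $c\le1$ and $C$ depending only on $(d,p,c_0)$. By Taylor's theorem, there is such a polynomial $g_Q$ with $\sup_Q|g-g_Q|\le C2^{-j\beta}$.

\emph{Signal and noise.} The algorithm is linear in the responses. Write its iterates as $\hat g_t=u_t+w_t$, where $u_t$ uses the responses $D_tg(X_t)$ and $w_t$ uses $\varepsilon_t$. Each observation is independent of the preceding iterate, and $E(\varepsilon\mid X)=0$. By induction, $Ew_t(x)=0$ for all $t$ and $x$.

Consider a step at level $j$. It changes the polynomial on $Q$ only if $X_t\in Q$. In that case put $e=(u_{t-1}-g)(X_t)$ and $y=(u_{t-1}-g_Q)(X_t)$. By the reproducing property,
\begin{align*}
\|u_t-g_Q\|_Q^2-\|u_{t-1}-g_Q\|_Q^2
&\le\delta D_t(-2ey+\delta e^2)\le\delta D_t\{(e-y)^2-y^2\},\\
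\|w_t\|_Q^2-\|w_{t-1}\|_Q^2
&\le2\delta\varepsilon_tw_{t-1}(X_t)-2\delta(1-\delta)D_tw_{t-1}(X_t)^2+2\delta^2\varepsilon_t^2 .
\end{align*}
Here $|e-y|\le C2^{-j\beta}$. Let $(x_t,e_j)$ stand for either $(E\|u_t-g_Q\|_Q^2,\,4^{-j\beta})$ or $(E\|w_t\|_Q^2,\,\delta)$. Taking expectations and using \eqref{eq:norms}, we get in both cases
\[
x_t\le(1-c\delta|Q|)x_{t-1}+C\delta|Q|e_j .
\]
So $x_t\le x_{\rm start}+Ce_j$ throughout the level, and $x_{\rm end}\le e^{-cT}x_{\rm start}+Ce_j$.

Let $M_j$ be the maximum of $x_{\rm end}$ over the level-$j$ cubes. Apply \eqref{eq:norms} on a cube and on its parent. This gives $x_{\rm start}\le C_2M_{j-1}+Ce_j$, with $C_2$ depending only on $(d,p,c_0)$. At level $0$ we have $x_{\rm start}\le Ce_0$. Choose $T_0$ so that
\[
C_2e^{-cT_0}\le4^{-p}/2\qquad\text{and}\qquad e^{-2cT_0}\le2^{-d-1}.
\]
Since $e_{j-1}\le4^pe_j$, we obtain $M_j/e_j\le\frac12M_{j-1}/e_{j-1}+C$. Therefore $x_t\le Ce_j$ at every step of level $j$. By \eqref{eq:norms}, at every such step,
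\begin{equation}\label{eq:allsteps}
\sup_xE\{u_t(x)-g(x)\}^2\le C4^{-j\beta},\qquad \sup_xEw_t(x)^2\le C\delta .
\end{equation}
Taking $j=J$ and using $Ew_t=0$ proves \eqref{eq:bias} and \eqref{eq:mse}.

\emph{Linear functionals.} Define $\mathcal T_jv=\int K_j(\cdot,x)v(x)q(x)\,dx$. This operator is self-adjoint on $L_2(q)$. Its range is the space $\mathcal H_j$ of level-$j$ piecewise polynomials, and these spaces increase with $j$. For a polynomial $v$ on $Q$, we have $\langle v,\mathcal T_jv\rangle_Q=\int_Qv^2q$. By \eqref{eq:norms}, the eigenvalues of $\mathcal T_j$ on $\mathcal H_j$ thus lie between $c2^{-jd}$ and $\min(1,2^{-jd}/c_0)$.

At a step of level $j$,
\[
\hat g_t=\hat g_{t-1}+\delta\mathcal T_j(g-\hat g_{t-1})+\delta\xi_t ,
\]
where $\xi_t$ is $\{V_t-D_t\hat g_{t-1}(X_t)\}K_j(X_t,\cdot)$ minus its conditional mean given the past. Hence $\hat g-E\hat g=\delta\sum_t\Pi_t\xi_t$, where $\Pi_t$ is the nonrandom ordered product of the factors $I-\delta\mathcal T_{j'}$ over all later steps. The $\xi_t$ are martingale differences. By \eqref{eq:allsteps}, $E[\{V_t-D_t\hat g_{t-1}(X_t)\}^2\mid X_t]\le C$. With $j(t)$ the level of step $t$, it follows that
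\[
\Var\langle\phi,\hat g\rangle_q\le C\delta^2\sum_t\|\mathcal T_{j(t)}\Pi_t^*\phi\|_q^2
\le C\delta^2\|\phi\|_q^2\sum_t\|\Pi_t\mathcal T_{j(t)}\|^2 .
\]
Each factor $I-\delta\mathcal T_{j'}$ maps $\mathcal H_{j'}$ into itself with norm at most $1-c\delta2^{-j'd}$. If $l$ steps of level $j$ remain after step $t$, the nesting of the spaces gives
\[
\|\Pi_t\mathcal T_j\|\le C2^{-jd}(1-c\delta2^{-jd})^le^{-cT(J-j)} .
\]
Summing over $l$ and then over $j$ bounds the variance by
\[
C\delta\|\phi\|_q^2\sum_{j\le J}2^{-jd}e^{-2cT(J-j)}\le C\delta2^{-Jd}\|\phi\|_q^2\le C\|\phi\|_q^2/N. \qedhere
\]
\end{proof}

\paragraph{Verifying Theorem~\ref{thm:iff}.}
We prove Theorem~\ref{thm:ate}(a) and Theorem~\ref{thm:val}(a) together. Assumption (i) holds because $E|\psi|^3\le C$ and $\sigma^2\ge c_0$. Lemma~\ref{lem:fit} applies to $m_a$ with $\beta=\beta_m$. It applies to $\gamma_a$ with $\beta=\beta_\pi$, since $\pi_a\ge c_0$ implies $\|1/\pi_a\|_{C^{\beta_\pi}}\le C$. In both cases $q=q_a=f\pi_a$. Under \eqref{eq:tuning},
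\[
e_n:=\delta+(\delta b)^{-2\min(\beta_m,\beta_\pi)/d}\to0,\qquad(\delta b)^{-\kappa}=o(n^{-1/2}).
\]

For the ATE, put $\hat c_a=c_a^*=2a-1$ and read $\Reg$ as zero. For the value, put $\hat c_a=\one(\hat a=a)$ and $c_a^*=\one(a^*=a)$. Fix an evaluation fold $F$, and write $\Delta_a^m=\hat m_a-m_a$ and $\Delta_a^\gamma=\hat\gamma_a-\gamma_a$. The outcome fits, the weight fits, the rule and the data in $F$ are mutually independent. For $i\in F$,
\begin{align*}
r_{i,k}&=\sum_a\big\{\hat c_a(\hat\psi_a-\psi_a)+(\hat c_a-c_a^*)\psi_a\big\}(Z_i),\\
\hat\psi_a-\psi_a&=\{1-\one(A=a)\gamma_a\}\Delta_a^m+\one(A=a)\Delta_a^\gamma\,(Y-m_a-\Delta_a^m).
\end{align*}
Condition on $Z_i$ and use \eqref{eq:mse} with independence. This gives $E(\hat\psi_a-\psi_a)^2\le Ce_n$. For the value, \eqref{eq:margin} gives $P\{\hat a(X)\ne a^*(X)\}\le C_0t+E\Reg/t$ for every $t>0$, so this probability vanishes. Since $E(\psi_a^2\mid X)\le C$, we conclude that $Er_{i,k}^2\to0$ for both targets.

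Given the fits, the remainders in $F$ are i.i.d.\ with mean $-H-\Reg$, where
\[
H=\sum_a\langle\hat c_a\Delta_a^\gamma,\Delta_a^m\rangle_{q_a}.
\]
Condition on the rule. By \eqref{eq:bias} and independence, the mean of $H$ is at most $C(\delta b)^{-\kappa}$ in absolute value. By the law of total variance and two uses of \eqref{eq:lin}, the variance of its $a$-th term is at most
\[
Cb^{-1}\big\{E\|\Delta_a^\gamma\|_{q_a}^2+\|E\Delta_a^m\|_{q_a}^2\big\}\le Ce_n/b .
\]
Unconditionally, then, $EH=o(n^{-1/2})$ and $EH^2=o(1/b)$.

Write $\sum_{i\in F}r_{i,k}=(\Xi-|F|H)-|F|\Reg$, where $\Xi$ is conditionally centered and $E\Xi^2=o(b)$. The term in parentheses has mean $o(b/\sqrt n)$ and second moment $o(b)$. The term $|F|\Reg$ is nonnegative with mean $o(b/\sqrt n)$. Adding the four folds proves assumption (ii).

Now fix a fold index and sum over the $s$ independent subsets. The first terms add up to a variable with mean $o(\sqrt n)$ and variance $o(n)$. The regret terms add up to a nonnegative variable with mean $o(\sqrt n)$. Hence $R_n\pto0$. Also $ES_n\le\{E(b^{-1}\sum_{I_1}r_{i,1}^2)\}^{1/2}\to0$. Theorem~\ref{thm:iff}(c) completes both proofs. \qed

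\paragraph{Regret of the median rule.}
Since $\beta_m>d/2$, we have $\kappa>\mu$ and $\bA\le\bV$. So \eqref{eq:tuning} can be met when $b/\bV\to\infty$. Put $\epsilon^2=b^{-\mu}$. By \eqref{eq:mse} with step size $b^{-\mu}$, each of the three independent estimates of $\tau(x)$ has mean squared error at most $C\epsilon^2$. The median has the wrong sign only if at least two of them err by $|\tau(x)|$ or more. By Chebyshev's inequality,
\[
P\{\hat a(x)\ne a^*(x)\}\le C\min\{1,\epsilon^4/\tau(x)^4\}.
\]
Apply \eqref{eq:margin} on $\{|\tau|\le\epsilon\}$ and on each shell $\{2^l\epsilon<|\tau|\le2^{l+1}\epsilon\}$. This gives
\[
E\Reg(\hat a)\le C\epsilon^2\Big(1+\sum_{l\ge0}4^{-l}\Big)\le Cb^{-\mu}=o(n^{-1/2}).
\]
Theorem~\ref{thm:val}(b) now follows from part (a). \qed

\section{Proofs of Theorem~\ref{thm:ate}(b,c) and Theorem~\ref{thm:val}(c)}\label{app:lower}

\paragraph{Proof roadmap.}
The midpoint of an averaged interval is $\bar\vartheta=s^{-1}\sum_k\vartheta_k$, where the $\vartheta_k=(L_k+U_k)/2$ are i.i.d. Lemma~\ref{lem:cf} turns accuracy of $\bar\vartheta$ into a statement about the bounded statistic $F_t=\exp(\ii t\vartheta_1/s)$ of one subset. We then compare the means of $F_t$ under two mixtures $\QQ_0,\QQ_1$ of laws of $b$ observations. Writing $E_0,E_1$ for their expectations, Cauchy--Schwarz and $|F_t|=1$ give
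\begin{equation}\label{eq:compare}
|E_1F_t-E_0F_t|^2\le\chi^2(\QQ_1,\QQ_0)\,(1-|E_0F_t|^2),\qquad
|E_1F_t-E_0F_t|\le\|\QQ_1-\QQ_0\|_1 .
\end{equation}
In all three proofs $s$ grows at least as a power of $n$, because $\kappa>1/2$ or $\mu>1/2$.

\begin{lemma}\label{lem:cf}
(a) If $t>0$ and $P\{|\bar\vartheta-\theta|\le1/(4t)\}\ge3/4$, then $EF_t=\exp\{(\ii t\theta+w)/s\}$ for a complex number $w$ with $|w|\le2$.

(b) If $\sqrt n(\bar\vartheta-\theta)\Rightarrow N(0,4)$ along a sequence, the same identity holds with $t=\sqrt n$ and $w\to-2$.
\end{lemma}

\begin{proof}
Let $\varphi(u)=E\exp\{\ii u(\vartheta_1-\theta)/s\}$, so that $\varphi(u)^s=Ee^{\ii u(\bar\vartheta-\theta)}$. In (a), $|\varphi(u)^s-1|\le1/4+2\cdot1/4=3/4$ on $[0,t]$. In (b), $\varphi(u)^s-e^{-2u^2/n}\to0$ uniformly on $[0,t]$. In either case the principal logarithm $w(u)$ of $\varphi(u)^s$ is continuous on $[0,t]$, for large $n$ in (b). The function $\varphi(u)e^{-w(u)/s}$ is continuous, takes values among the $s$-th roots of unity, and equals one at zero. It is therefore identically one. Take $w=w(t)$; in (a), $|w|\le\log4<2$.
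\end{proof}

\subsection{Average Treatment Effect}

\paragraph{A family of distributions.}
Let $1/h$ be an integer, with $h\to0$, and tile $[0,1]^d$ by cubes of side $h$. Fix a nonzero smooth function $B$ with values in $[0,1]$ and support inside $(0,1)^d$, and put $c_B=\int B^2$. Let $\xi_\omega$ equal $\omega_j$ times the rescaled copy of $B$ on the $j$-th cube, where $\omega_j\in\{-1,1\}$.

Take $Y\in\{-1,1\}$ and $W=2A-1$. Relative to the uniform law of $(X,W,Y)$, consider the density
\begin{equation}\label{eq:family}
1+vWY+\xi_\omega(X)(\epsilon_\pi W-\epsilon_mY),
\end{equation}
where $0\le\epsilon_\pi\le c_1h^{\beta_\pi}$, $0\le\epsilon_m\le c_1h^{\beta_m}$ and $|v|\le c_1h^{\beta_m}$. Then $f=1$ and, with $W=2a-1$,
\[
\pi_a=\frac{1+\epsilon_\pi W\xi_\omega}2,\qquad
m_a=\frac{vW-\epsilon_m\xi_\omega}{1+\epsilon_\pi W\xi_\omega},\qquad
\theta_0=2\int\frac{v+\epsilon_\pi\epsilon_m\xi_\omega^2}{1-\epsilon_\pi^2\xi_\omega^2}.
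\]
Derivatives of order $j$ of $\pi_a-1/2$ and of $m_a$ are $O(c_1h^{\beta_\pi-j})$ and $O(c_1h^{\beta_m-j})$, respectively. So all these laws lie in $\cP$ for a small fixed $c_1\le1/8$. The ATE does not depend on $\omega$, and $\sigma\to2$ uniformly over the family.

Let $\QQ_1$ be the law of $b$ observations, averaged over independent uniform signs $\omega_j$, with $\epsilon_\pi$ and $\epsilon_m$ at their largest allowed values. Define $\QQ_0$ in the same way, but with $v=0$ and the smaller of the two amplitudes set to zero (either one in case of a tie). Every component of $\QQ_0$ has $\theta_0=0$.

\begin{lemma}\label{lem:chi}
If $bh^d=O(1)$, then
\[
\log\{1+\chi^2(\QQ_1,\QQ_0)\}\le\{1+o(1)\}\big(bv^2+2b^2h^d\epsilon_\pi^2\epsilon_m^2\big).
\]
\end{lemma}

\begin{proof}
Let $\epsilon_1\ge\epsilon_2$ be the two amplitudes in $\QQ_1$. The covariates have the same law under both mixtures. Given the covariates, both mixtures factor over cubes.

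Consider a cube with $N$ points and bump values $B_1,\dots,B_N$. Let $\mathcal L_1,\mathcal L_0$ be the conditional densities of its pairs $(W_i,Y_i)$. Under the uniform law, $1$, $W$, $Y$ and $WY$ are orthonormal. Hence, under that law,
\[
E\mathcal L_1^2=\frac12\sum_\pm\prod_i\{1+v^2\pm B_i^2(\epsilon_1^2+\epsilon_2^2)\},\qquad
E\mathcal L_1\mathcal L_0=E\mathcal L_0^2=\frac12\sum_\pm\prod_i(1\pm B_i^2\epsilon_1^2).
\]
The difference is a polynomial in the $B_i^2$ with nonnegative coefficients, so it is largest when all $B_i=1$. With $\Psi(x,y)=\{(x+y)^N+(x-y)^N\}/2$, this shows that
\[
E(\mathcal L_1-\mathcal L_0)^2\le\Psi(1+v^2,\epsilon_1^2+\epsilon_2^2)-\Psi(1,\epsilon_1^2).
\]
For $0\le y\le x$, we have $\partial_x\Psi\le N(x+y)^{N-1}$ and $\partial_y\Psi\le N(N-1)y(x+y)^{N-2}$. The inequality of arithmetic and geometric means gives $\mathcal L_0\ge(1-\epsilon_1^2)^{N/2}$. The conditional $\chi^2$ divergence for the cube is therefore at most
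\[
\chi_N=\varrho^N\{Nv^2+2N(N-1)\epsilon_1^2\epsilon_2^2\},\qquad
\varrho=\frac{1+v^2+2\epsilon_1^2}{\sqrt{1-\epsilon_1^2}}\to1 .
\]

Multinomial counts are negatively associated \cite{joagdev}. In particular, the expectation of a product of nonnegative increasing functions of distinct counts is at most the product of their expectations. Thus $1+\chi^2\le(1+E\chi_N)^{h^{-d}}$, with $N\sim\mathrm{Binomial}(b,h^d)$. Finally,
\[
EN\varrho^N\le\varrho\,bh^d\,e^{(\varrho-1)bh^d},\qquad
EN(N-1)\varrho^N\le(\varrho\,bh^d)^2e^{(\varrho-1)bh^d},
\]
and the lemma follows.
\end{proof}

\paragraph{Exactness forces normality.}
Suppose Theorem~\ref{thm:ate}(b) fails for some averaged interval. Take $1/h=\lceil(\bA)^{1/d}\rceil$, and pass to a subsequence on which $bh^d\le\Lambda<\infty$. Then $\sqrt n\,h^{d\kappa}\to1$. Since $\beta_\pi>0$, any $v=O(n^{-1/2})$ is allowed in \eqref{eq:family} for large $n$. We claim that
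\begin{equation}\label{eq:normal}
\sqrt n(\bar\vartheta-\theta_0)\Rightarrow N(0,4)
\end{equation}
along every sequence $P_n$ from \eqref{eq:family} with $v=O(n^{-1/2})$.

Let $p_n$ be the density of $P_n$; it tends to one uniformly. For $x\in\mathbb R$, obtain $P_{n,x}$ by replacing $v$ with $v+x/\sqrt n$. Then $\sqrt n\{\theta_0(P_{n,x})-\theta_0(P_n)\}\to2x$. Under $P_n$, the full-sample log likelihood ratio is $xG_n-x^2/2+o_p(1)$, where
\[
G_n=n^{-1/2}\sum_{i\le n}W_iY_i/p_n(Z_i)\Rightarrow N(0,1).
\]
Let $(S,G)$ be any subsequential limit in law of $(\sqrt n\{\bar\vartheta-\theta_0(P_n)\}/2,\ G_n)$ in $[-\infty,\infty]\times\mathbb R$. By Le Cam's third lemma \cite[Theorem~6.6]{vdv}, the limit under $P_{n,x}$ is this law reweighted by $e^{xG-x^2/2}$. Apply \eqref{eq:exact} along $P_{n,x}$ and the portmanteau theorem to the closed sets $\{|S-x|\le z+\epsilon\}$, and let $\epsilon\downarrow0$. With $\phi$ the standard normal density, we get
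\[
\int\phi(g-x)\,P(|S-x|\le z\mid G=g)\,dg\ge\Gamma(0)\qquad\text{for all }x .
\]

Average this inequality over $x\sim N(0,\varsigma^2)$. Given $g$, the law of $x$ is $N(\lambda g,\lambda)$, where $\lambda=\varsigma^2/(1+\varsigma^2)$. Let $\Gamma_\lambda(y)=P(|\sqrt\lambda\,\mathcal N-y|\le z)$ for standard normal $\mathcal N$, with value zero at $y=\pm\infty$. Then
\[
\int E\{\Gamma_\lambda(0)-\Gamma_\lambda(S-\lambda g)\mid G=g\}\,
\phi\Big(\frac g{\sqrt{1+\varsigma^2}}\Big)dg
\le\sqrt{1+\varsigma^2}\,\{\Gamma_\lambda(0)-\Gamma(0)\}=O(1/\varsigma).
\]
The integrand is nonnegative. Letting $\varsigma\to\infty$, Fatou's lemma gives $\Gamma(S-G)=\Gamma(0)$ almost surely. Hence $S=G$, which proves \eqref{eq:normal}.

\paragraph{Proof of Theorem~\ref{thm:ate}(b).}
In $\QQ_1$, take $v=x/\sqrt n$ with $x>0$ fixed, and put $y=c_1^2=\lim\sqrt n\,\epsilon_\pi\epsilon_m$. Its components satisfy $\sqrt n\,\theta_0\to2(x+c_By)$. Since \eqref{eq:normal} holds along every sequence of sign vectors, Lemma~\ref{lem:cf}(b) applies uniformly in $\omega$. With $t=\sqrt n$,
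\[
E_0F_t=1-\frac2s+o(s^{-1}),\qquad
E_1F_t=1+\frac{2\ii(x+c_By)-2}s+o(s^{-1}).
\]
Lemma~\ref{lem:chi} gives $s\chi^2\le x^2+2\Lambda y^2+o(1)$. The first inequality in \eqref{eq:compare} now implies
\[
(x+c_By)^2\le x^2+2\Lambda y^2 .
\]
This is false for large $x$, a contradiction. \qed

\paragraph{Proof of Theorem~\ref{thm:ate}(c).}
Take $v=0$ and $1/h=\lceil(nb)^{1/(d+2d\kappa)}\rceil$. Then
\[
bh^d\le(b^{2\kappa}/n)^{1/(1+2\kappa)}=O(1),\qquad
b^2h^d\epsilon_\pi^2\epsilon_m^2\le b/n\le1/s .
\]
Lemma~\ref{lem:chi} gives $s\chi^2\le2+o(1)$. The components of $\QQ_1$ have a common ATE
\[
\Delta\ge2c_Bc_1^2h^{d\kappa}\ge c(nb)^{-\kappa/(1+2\kappa)}=c\,n^{-1/2}\big(\bA/b\big)^{\kappa/(1+2\kappa)} .
\]
Suppose $\ell_n\le\Delta/28$ along a subsequence. Lemma~\ref{lem:cf}(a) then applies to every component with $t=7/\Delta$. It gives
\[
|E_1F_t-E_0F_t|\ge\frac{7-4-o(1)}s,\qquad
1-|E_0F_t|^2\le2|1-E_0F_t|\le\frac{4+o(1)}s .
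\]
By \eqref{eq:compare}, this would imply $9\le8$. Hence $\ell_n>\Delta/28$ for large $n$. \qed

\subsection{Optimal Value}

\paragraph{Two priors.}
For continuous $g$ on $[-1,1]$, let $\mathsf E_J(g)$ be its best uniform approximation error by polynomials of degree at most $J$. We use two classical facts. Bernstein's theorem \cite{bernstein} states that $\mathsf E_J(|x|)\ge c/J$. By Hahn--Banach duality, there are two probability measures on $[-1,1]$ with equal moments up to order $J$ whose integrals of $g$ differ by $2\mathsf E_J(g)$; see \cite{lns,cailow}.

Put $e=\mathsf E_J(x|x|)>0$. We claim that $e\ge c/J^2$. We may assume $t=\sqrt e\le1/2$. Let $p_J$ attain the error $e$. On $[-1/2,1/2]$, the polynomial $\{p_J(x+t)-p_J(x-t)\}/(4t)$ is within $e/(2t)$ of the average of $|\cdot|$ over $[x-t,x+t]$. That average is within $t/2$ of $|x|$. After rescaling, $2\sqrt e\ge\mathsf E_J(|x|)$, which proves the claim.

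Now set
\[
J=\lceil\log n\rceil,\qquad1/h=\lceil b^{1/(2\beta_m+d)}\rceil,\qquad\epsilon=c_1h^{\beta_m},
\]
with $c_1\le1/8$ small. Then $\epsilon^2\asymp b^{-\mu}$ and $2bh^d\epsilon^2\le1$. There are probability measures $\nu_0,\nu_1$ on $[-\epsilon,\epsilon]$ with equal moments up to order $J$ and
\begin{equation}\label{eq:gap}
\int\lambda|\lambda|\,d(\nu_1-\nu_0)(\lambda)\ge c\,\epsilon^2/J^2 .
\end{equation}

\paragraph{Perturbing the treatment boundary.}
Write $y=x_1-1/2$, and let $x'$ collect the other coordinates. Let $f=3/2$ for $y<0$ and $f=1/2$ for $y\ge0$. Take $\pi_1=1/2$, $Y\in\{-1,1\}$, $m_0=0$ and $m_1=\tau$, with $\tau$ defined below.

Choose a smooth function $B_1$ supported inside $(-1/2,1/2)$, with $|B_1|\le1$, $B_1=1$ on $[-1/8,1/8]$, and $\int_0^{1/2}B_1=0$. Choose a nonzero smooth $B_2$ with values in $[0,1]$ and support inside $(0,1)^{d-1}$, and put $c_B=\int B_2^2$. If $d=1$, take $B_2=c_B=1$. Tile the slab $|y|\le h/2$ by $h^{-(d-1)}$ cubes, and let $B_{2,j}$ be the rescaled copy of $B_2$ belonging to the $j$-th cube. For $|\lambda_j|\le\epsilon$, define
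\[
\tau(x)=y+B_1(y/h)\sum_j\lambda_jB_{2,j}(x').
\]
Because $\beta_m\ge1$, a small $c_1$ ensures $\epsilon\le h/8$, $\partial\tau/\partial y\ge1/2$, $|\tau|\le1/2$ and $\|\tau\|_{C^{\beta_m}}\le2$. In particular $P(|\tau|\le t)\le6t$, so these laws lie in $\cPV$.

Fix $x'$, and put $\eta=\sum_j\lambda_jB_{2,j}(x')$. The only zero of $\tau$ is at $y=-\eta$. Since $\int_0^{1/2}B_1=0$,
\[
\int f\max(\tau,0)\,dy=\frac1{16}+\int_{-\eta}^0f\cdot(y+\eta)\,dy
=\frac1{16}+\frac{\eta^2}2+\frac{\eta|\eta|}4 .
\]
Consequently
\[
\theta_0=\frac1{16}+c_Bh^{d-1}\sum_j\Big(\frac{\lambda_j^2}2+\frac{\lambda_j|\lambda_j|}4\Big),
\qquad|\theta_0-1/16|\le\epsilon^2 .
\]
Let $\QQ_0$ and $\QQ_1$ be the laws of $b$ observations when the $\lambda_j$ are i.i.d.\ from $\nu_0$ and $\nu_1$, respectively. By \eqref{eq:gap}, the two prior means of $\theta_0$ differ by $\Delta\ge c\,\epsilon^2/J^2$.

\paragraph{Distance between the mixtures.}
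Given the covariates and treatments, both mixtures factor over the cubes and agree outside the slab. Consider the $j$-th cube, holding $N$ points. Its likelihood ratio against the law with $\lambda_j=0$ is $\prod_i(1+\lambda_j\zeta_i)$, where
\[
\zeta_i=\frac{A_iY_iB_1(y_i/h)B_{2,j}(x_i')}{1+Y_iy_i}.
\]
Under that law the $\zeta_i$ are conditionally independent, with mean zero and variance at most $2$. Products over distinct sets of indices are therefore orthogonal. The moments of $\nu_0$ and $\nu_1$ agree up to order $J$, so the squared $L_2$ distance between the two mixed likelihood ratios is at most
\[
4\sum_{l>J}\binom Nl(2\epsilon^2)^l .
\]
The cube has probability $h^d$, and so $E\binom Nl\le(bh^d)^l/l!$. The expectation of the display is thus at most $4\sum_{l>J}1/l!\le4/J!$. The $L_1$ distance between product measures is at most the sum of the distances between their factors. By Cauchy--Schwarz,
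\[
\|\QQ_1-\QQ_0\|_1\le2h^{-(d-1)}/\sqrt{J!}=o(1/n),
\]
since $J!$ exceeds every power of $n$.

\paragraph{Proof of Theorem~\ref{thm:val}(c).}
Suppose $\ell_n\le\Delta/20$ along a subsequence. Subtract $1/16$ from each $\vartheta_k$ and from $\theta_0$, and apply Lemma~\ref{lem:cf}(a) with $t=5/\Delta$. After this shift, $t|\theta_0|=O(J^2)$, and $J^4=o(s)$. So, uniformly over the components of both mixtures,
\[
EF_t=1+\frac{\ii t\theta_0+w}s+o(s^{-1}),\qquad|w|\le2 .
\]
Averaging over the priors gives $|E_1F_t-E_0F_t|\ge\{5-4-o(1)\}/s$. This contradicts the second inequality in \eqref{eq:compare}, whose right side is $o(1/n)$. Hence $\ell_n>\Delta/20\ge c\,b^{-\mu}/(\log n)^2$ for large $n$. If $b=o\{\bV(\log n)^{-2/\mu}\}$, this bound is of larger order than $n^{-1/2}$, which rules out first-order exactness. \qed

\end{document}
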